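# Near-Optimal Platoon Dispatching in Polynomial Time: An Approximation Scheme for One Station with Heterogeneous Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A station that forms truck platoons under deadlines must track the remaining time of every waiting truck, so its dynamic program has exponentially many states. We show that this does not prevent near-optimal control. We consider a single station with independent, identically distributed arrivals, at most one per slot. Deadlines follow an arbitrary distribution on $\{1,\dots,T\}$, and any subset of the waiting trucks may be released. A platoon of up to $L$ trucks has an arbitrary positive, nondecreasing cost. The station has any given capacity and a common linear waiting cost. For every $\varepsilon>0$, we compute a deterministic policy that never violates a deadline or the capacity and whose long-run average cost is at most $1+\varepsilon$ times that of the optimal online policy. The running time is a doubly exponential function of $1/\varepsilon$ times a polynomial of fixed degree in the input size. For a common deadline, we also show that $k+1$ counters and a clock suffice to come within a factor $1+1/k$ of the optimum.

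## I. Introduction and Motivation

Trucks that leave a highway station together save fuel, but each can wait only for a limited time. Gomides, Kranakis, Lambadaris, Viniotis and Shaikhet [1] model this trade-off as a Markov decision process (MDP) with one deadline $T$, an affine platoon cost and all-or-nothing releases. They study the optimal policy for platoon size $L=3$. Because the state space grows exponentially, they turn to heuristics for larger stations. They leave open both classes of trucks with distinct deadlines and the release of only some of the waiting trucks.

These two features matter. When both are present, the best all-or-nothing policy can lose a factor of order $\sqrt L$ (Section III-B). A good controller has to decide which patient trucks should accompany an urgent one and which should wait for a larger platoon. It faces this choice on many time scales at once.

We ask whether a provably near-optimal controller can be computed in polynomial time. For one station with Bernoulli arrivals the answer is yes, for every deadline distribution and every positive, nondecreasing platoon cost.

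### A. Related Work

Without deadlines, threshold rules are optimal in classical batch-service queues [2] and in models of platoon release at a hub [3]. Berg, van der Duyn Schouten and Jansen [4] add a common delay limit and a choice between batch and individual service, and analyze several simple classes of policies.

Guarantees for related batching problems are constant factors against a clairvoyant schedule. In [5], arrivals are adversarial and batches have economies of scale. In [6], arrivals are Poisson, requests share resources, and the ratio is below $2.113$. Both models use waiting costs and have no hard deadlines.

Approximation schemes against the optimal online policy are known for other problems. The closest is that of AmaniHamedani, Aouad and Saberi [7] for a constant number of matching queues. Abandonment there is memoryless, so queue lengths describe the state. Simulation-based schemes exist for optimal stopping [8] and online packing [9]. They do not directly cover repeated partial releases with non-convex costs.

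Several of our tools have precedents. Our split into sparse and dense traffic parallels the short and long queues of [7]. Stretching time to make room for rounding is familiar from offline scheduling [10], and discarding a cheap range of scales is the shifting technique [11]. Lemma 5 uses a tangent sequence, as in decoupling theory [12]. Lemma 6 adapts the interval dynamic programs of [13], [14].

### B. Novelty and Main Contributions

To our knowledge, no approximation scheme was known for this problem, even with a common deadline. For the model of Section II, our contributions are the following.

- We give a $(1+\varepsilon)$-optimal policy, computable in time $f(\varepsilon)$ times a fixed polynomial in the input size (Theorem 3). The platoon size, the capacity and the number of deadline classes are unrestricted, and no constraint is relaxed.
- We prove that limiting every truck's wait to a fraction $k/(k+1)$ of its deadline costs at most a factor $1+1/k$. For a common deadline, this reduces the state to $k+1$ counters and a clock (Theorem 1).
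- We show that a near-optimal controller can schedule all patient, high-volume traffic by a plan fixed in advance, while still filling spare places in the platoons of urgent trucks (Lemma 5).

Sections II and III describe the model and the control problem. Section IV relates the optimal cost to the deadlines. Section V constructs the policy, Section VI proves its guarantee, and Section VII concludes.

## II. Platooning Model

Time is divided into slots $t=1,2,\dots$, and the station starts empty. In each slot, independently, at most one truck arrives. With probability $p_d$, a truck with deadline $d\in\{1,\dots,T\}$ arrives, and $p=\sum_d p_d\in(0,1]$. The deadline is seen on arrival. A truck arriving in slot $t$ must leave by its *due slot* $t+d-1$.

A platoon of $\ell\le L$ trucks costs $\mathcal C_{\rm pt}(\ell)$, where
$$0<\mathcal C_{\rm pt}(1)\le \mathcal C_{\rm pt}(2)\le\dots\le \mathcal C_{\rm pt}(L).$$
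At most $B\in\{1,2,\dots,\infty\}$ trucks may be held at the end of a slot, and each costs $\omega\ge0$. The input consists of $B$ and the rational numbers $\omega$, $p_1,\dots,p_T$ and $\mathcal C_{\rm pt}(1),\dots,\mathcal C_{\rm pt}(L)$.

## III. Control Problem Formulation

### A. Markov Decision Process

*1) States and actions.* The state is the multiset of remaining deadlines. After seeing the slot's arrival, the controller releases any set of trucks, in one or more platoons. It must respect all due slots and the capacity.

*2) Costs.* Let $c(n)$ be the least cost of splitting $n$ trucks into platoons, with $c(0)=0$. A slot in which $Z$ trucks are released and $N$ are held costs $c(Z)+\omega N$.

The function $c$ is nondecreasing and subadditive. Hence merging releases within a slot, or deleting trucks from a release, never raises the cost. We use this throughout. Also $c(n)\ge nc(1)/L$, and for integers $x\ge0$ and $y\ge1$,
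$$c(x)\le(1+x/y)\,c(y).\tag{1}$$

*3) A concave envelope.* For real $x\ge0$, put
$$\hat c(x)=\min\Big\{xc(1),\ \min_{y\in\{1,\dots,L\}}(1+x/y)c(y)\Big\}.$$
This function is concave and nondecreasing, it equals $xc(1)$ on $[0,1]$, and $\hat c(x)/x$ is nonincreasing. On the integers, $c\le\hat c\le2c$. The first inequality follows from subadditivity and (1). For the second, take $y=n$ if $1\le n\le L$, and otherwise take the $y\le L$ that minimizes $c(y)/y$. By Jensen's inequality, $\mathbb E\,c(X)\le\hat c(\mathbb EX)$.

### B. Modelling Assumptions

The station of [1] has $B=L-1$, one deadline, and platoon penalty $(1-\ell/L)\gamma\mathcal C_{\rm ex}$. Charging every truck an additional $\gamma\mathcal C_{\rm ex}/L$ adds the same constant to the average cost of every policy and makes the platoon cost constant. Letting a truck expire costs more there than releasing it alone, which our controller may do. So our model contains that station with partial release allowed. Our approximation factors refer to the nondecreasing form of the cost.

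**Remark.** All-or-nothing policies can be far from optimal. Let $L=T=r^2$ with $r\ge2$, and take $B=L-1$, $\omega=0$, $\mathcal C_{\rm pt}(\ell)=\min\{\ell,r\}$, $p_1=1/r$ and $p_T=1-1/r$. Sending urgent trucks alone, and all others every $L$ slots, costs at most $2/r$ per slot. An all-or-nothing policy must empty the station at each urgent arrival. With $X$ geometric of mean $r$, it pays at least $\mathbb E\min\{X,r\}/r\ge1-1/e$ per slot.

## IV. Expected Average Cost and Its Dependence on the Deadlines

The average cost of a policy $\pi$ is
$$g(\pi)=\limsup_{n\to\infty}\frac1n\,\mathbb E^\pi\sum_{t=1}^n\big(c(Z_t)+\omega N_t\big).$$
Let $g^\star$ be its infimum over all non-anticipating policies, including randomized and history-dependent ones. Then
$$pc(1)/L\le g^\star\le pc(1).\tag{2}$$

A finite MDP has a stationary average-optimal policy $\pi^\star$ [15, Ch. 9]. The Cesàro limit of its state distribution is invariant. Started from that distribution, $\pi^\star$ has expected cost $g^\star$ in every slot. We call this the *steady state* and write $\bar N$ for its mean number of held trucks.

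### A. Time Dilation

Fix an integer $k\ge1$. A *virtual station* is a simulation of $\pi^\star$ in steady state that runs slightly faster than the real station. Every real slot $t$ is copied to a virtual slot with the same arrival. If $k$ divides $t$, the copy is followed at once by an extra virtual slot, whose arrival the controller samples privately. Everything in these one or two virtual slots is said to happen *at time $t$*. The virtual arrivals have the law of Section II.

**Lemma 1.** *A virtual truck with deadline $d$ that arrives at time $t$ leaves by time $t+\lfloor kd/(k+1)\rfloor$.*

*Proof.* Suppose it leaves at time $t+w$ with $w\ge1$. It has then waited at least $w+\lfloor(w-1)/k\rfloor\ge w+w/k-1$ virtual slots. This number is at most $d-1$. ∎

**Theorem 1.** *For every integer $k\ge1$, the following hold.*

**a) Slack is cheap.** *Some policy with average cost at most $(1+1/k)g^\star$ lets each truck with deadline $d$ wait at most $kd/(k+1)$ slots.*

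**b) Few counters suffice.** *Suppose all deadlines equal $T$, and let $\Delta=\lceil T/(k+1)\rceil$. Round every due slot down to a multiple of $\Delta$. The resulting MDP has optimal cost at most $(1+1/k)g^\star$. Its state consists of the time modulo $\Delta$ and $k+1$ counters with values in $\{0,\dots,\Delta\}$.*

*Proof.* **a)** Release each real truck when its virtual copy leaves. At every time, the real released and held sets are subsets of the virtual ones. There are $1+1/k$ virtual slots per real slot, each of expected cost $g^\star$.

**b)** A rounded due slot is at least $t+T-\Delta=t+\lfloor kT/(k+1)\rfloor$, so the policy of a) meets it. At any time, at most $\lceil T/\Delta\rceil\le k+1$ rounded due slots are pending. Each is shared by at most $\Delta$ trucks. ∎

The factor in a) cannot be improved in general. With $p=1$, $\omega=0$, $\mathcal C_{\rm pt}\equiv1$ and $B,L\ge T$, a common deadline $T$ gives $g^\star=1/T$.

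### B. Lower Bounds on the Optimal Cost

From now on, $G$ is a known number with $g^\star\le G\le c(1)$. We choose it in Section VI-E. The notation $O(\cdot)$ hides only absolute constants. Put
$$b=\min\{B,\ G/\omega,\ pT\},$$
where $G/0=\infty$. Each of the three terms bounds $\bar N$, so $\bar N\le b$.

Let $\tau$ and $s$ be the least numbers in $\{1,2,4,\dots\}$ with $p\tau\ge b$ and $sG\ge c(1)$, respectively. Then
$$\tau<2T,\qquad p\tau<2b\ \text{ if }\tau>1,\qquad c(1)\le sG<2c(1).\tag{3}$$
*Band $j$* consists of the deadlines in $[2^j,2^{j+1})$. Let $n_j$ be its expected number of arrivals in $2^j$ slots.

**Theorem 2.** *The following bounds hold.*

**a) Emptying the station:** $\hat c(p\tau)\le16\tau G$.

**b) Serving bands separately:** $\sum_{j:\,n_j\ge1}\hat c(n_j)/2^j=O(G)$.

**c) Very short deadlines:** $\sum_{d\le s/8}p_d\le8/s$.

*Proof.* **a)** Consider one slot in steady state. Let $N$ and $N'$ be the numbers held before and after it, $A$ the arrival indicator, and $Z$ the number released. Then $N+A=N'+Z$, so $\mathbb EZ=p$. Squaring, and using the independence of $A$ and $N$, gives $\mathbb EZ^2\le p(2b+1)$.

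Let $y=\lceil p\tau\rceil\ge\max\{1,b\}$. By (1) and the Cauchy–Schwarz inequality,
$$G\ge c(y)\,\mathbb E\frac{Z}{y+Z}\ge\frac{c(y)p^2}{\mathbb E[Z(y+Z)]}\ge\frac{p\,c(y)}{4y}.$$
If $p\tau\le1$, then $\hat c(p\tau)/(p\tau)=c(y)/y$. Otherwise $p\tau\ge y/2$, and this ratio is at most $4c(y)/y$. The claim follows.

**b)** Consider only bands with $n_j\ge1$. Call $j$ *leading* if $\hat c(n_j)>(3/2)^{j-i}\hat c(n_i)$ for every such band $i<j$. By induction, every $j$ has a leading $i\le j$ with $\hat c(n_j)\le(3/2)^{j-i}\hat c(n_i)$. The whole sum is therefore at most four times the sum over leading bands.

For each leading $j$, cut time into intervals of $2^j$ slots. In each interval, mark the first $\lceil n_j\rceil$ arrivals of band $j$, and give each marked truck the price $\hat c(n_j)/n_j$. The number $X$ of arrivals in an interval is binomial, so $\mathbb E(X-n_j)^+\le\sqrt{n_j}/2\le n_j/2$. Thus band $j$ brings in price at rate at least $\hat c(n_j)/2^{j+1}$.

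Now consider a release of $z\ge1$ trucks. Marked trucks from bands with $n_j\ge z$ have total price at most $\hat c(z)$. Any other band contributes trucks from at most three of its intervals, hence price at most $6\hat c(n_j)$. These values $\hat c(n_j)$ grow by factors of at least $3/2$ and are at most $\hat c(z)$, so they sum to at most $3\hat c(z)$. The total price released is at most $19\hat c(z)\le38c(z)$. Comparing long-run rates proves b).

**c)** Assume $s\ge8$, and let $\lambda$ be the sum in question. Cut time into intervals of $s/4$ slots. An arrival with $d\le s/8$ in the first half of an interval forces a release within that interval. Hence $1-e^{-\lambda s/8}\le sG/(4c(1))<1/2$, which gives $\lambda s/8<1$. ∎

Part b) contains no factor for the number of bands. This lets us make a small error on every time scale simultaneously.

## V. A Near-Optimal Policy

**Theorem 3.** *There is a deterministic algorithm that, given an instance of the model of Section II and $\varepsilon\in(0,1)$, outputs a deterministic policy $\pi$ that always meets all deadlines and the capacity and satisfies*
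$$g(\pi)\le(1+\varepsilon)\,g^\star.$$
*The algorithm, and each decision of $\pi$, takes time at most $f(\varepsilon)$ times a polynomial of fixed degree in the input size, where $f(\varepsilon)\le\exp(\exp(\mathrm{poly}(1/\varepsilon)))$.*

We construct the policy here and prove the theorem in Section VI. It suffices to obtain the factor $1+O(\varepsilon)$ when $1/\varepsilon\ge32$ is a power of two. The symbol $f(\varepsilon)$ denotes a bound of the stated form and may change from line to line.

### A. Sparse and Dense Groups

Cut time into *epochs* of $H=\tau/\varepsilon<2T/\varepsilon$ slots. For a deadline $d$, define
$$\bar d=\min\{d,2H\},\quad j=\lfloor\log_2\bar d\rfloor,\quad\Delta=\max\{1,\varepsilon^32^j\},\quad D=\Delta\lfloor\bar d/\Delta\rfloor.$$
Trucks with the same $D$ form *group $D$*. The value $D$ determines $j$ and $\Delta=\Delta_D$, and each $j$ has at most $\varepsilon^{-3}$ groups.

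Let $\nu_D$ be the expected number of group-$D$ arrivals in $\Delta_D$ slots. The group is *dense* if $\nu_D\ge\varepsilon^{-9}$, and *sparse* otherwise. A dense group has $\varepsilon^{-9}\le\Delta_D\le2\varepsilon^2\tau$. Its *quota* is
$$q_D=\lceil(1+\varepsilon)\nu_D\rceil\le(1+2\varepsilon)\nu_D.$$
Put $\Gamma=\sum_{D\text{ dense}}c(q_D)/\Delta_D$, and let $\mu$ be the total arrival rate of the sparse groups.

**Lemma 2.**

**a)** $\Gamma=O(\varepsilon^{-6}G)$ *and* $\sum_{D\text{ dense}}q_D\le8\varepsilon^2b$.

**b)** *The sparse groups with $D\ge2^j$ have total rate at most $2\varepsilon^{-15}2^{-j}$. Moreover, $\mu=O(\varepsilon^{-15}/s)$.*

*Proof.* **a)** A dense group $D<2H$ in band $j$ has $n_j\ge\nu_D\ge1$ and contributes at most $2\varepsilon^{-3}\hat c(n_j)/2^j$ to $\Gamma$. Sum these contributions using Theorem 2b. The group $D=2H$, if dense, contributes at most $\hat c(p\tau)/(2\varepsilon^2\tau)\le8\varepsilon^{-2}G$. If any group is dense, then $\tau>1$, so $\sum q_D\le4\varepsilon^2p\tau\le8\varepsilon^2b$.

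**b)** For each $j$, the sparse groups have total rate at most $\varepsilon^{-3}\varepsilon^{-9}/(\varepsilon^32^j)$. This gives the first claim. If $2H>s/8$, the groups with $D<s/8$ are covered by Theorem 2c, and the second claim follows. If $2H\le s/8$, then $\tau\le s/512$ and $\hat c(p\tau)\le16\tau G<c(1)$. Hence $\hat c(p\tau)=p\tau c(1)$, and $\mu\le p\le32/s$. ∎

### B. Three Regimes

Put $Q=\varepsilon^{-16}$ and $R=Q^{8(1+\varepsilon^{-7})}$. We label each group *low*, *high* or *bypassed*. We also choose a *block* length $W$, a *frame* length $U$, an admission limit $M$ and a working capacity $B'$.

*Regime A: $B<Q^3R$.* Treat every group as sparse and low, whatever its rate. Set $W=H$, $U=1$, $M=\infty$ and $B'=B$. Lemma 2 is not needed in this regime.

*Regime B: $B\ge Q^3R$ and $H\le Rs$.* Every group is low. Set $W=H$, $U=1$, $M=Q^2R$ and $B'=(1-\varepsilon)B$.

*Regime C: $B\ge Q^3R$ and $H>Rs$.* Among the values $S=sQ^{8i}$ with $1\le i\le\varepsilon^{-7}$, choose one for which the dense groups with $S\le D<Q^8S$ contribute at most $\varepsilon^7\Gamma$ to $\Gamma$. One exists because these ranges are disjoint. Groups with $D<S$ are low, dense groups with $D\ge Q^8S$ are high, and the rest are bypassed. Set
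$$W=QS,\qquad U=Q^6W,\qquad M=Q^2W/s,\qquad B'=(1-\varepsilon)B.$$

All these lengths are powers of two, and $\Delta_D$ divides $W$ for every low group. In Regimes B and C,
$$W\le Rs,\qquad Q^2W/s\le M\le Q^2R\le\varepsilon^2B.\tag{4}$$
In Regime C, $U$ divides $\Delta_D$ for every high group. There we also have $\tau>1$ and $U<H/Q$, so
$$U\le\varepsilon^2\tau,\qquad pU\le\varepsilon^2b.\tag{5}$$

### C. The Rounded Problem

The *rounded problem* $\mathcal R$ lasts one epoch and starts empty. It is defined as follows.

1. Trucks of sparse low groups arrive as in the real station. Only the first $M$ in each block are admitted. An admitted truck of group $D$ that arrives in slot $t$ is due at the last multiple of $\Delta_D$ not exceeding $t+D-1$.
2. Take a dense group $D$ that is low or high, and a multiple $u\in[0,H)$ of $\Delta_D$. A *batch* of exactly $q_D$ trucks arrives in slot $u+1$ and is due in slot $u+D-\Delta_D$.
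3. Due slots beyond $H$ are lowered to $H$. A low truck's due slot is also lowered to the end of its arrival block, if that is earlier.
4. Releases cost $c$. Holding is counted only at multiples of $U$. There, at most $B'$ trucks may be held, and each costs $\omega U$.

The controller sees all sparse low arrivals. Let $V$ be the optimal expected total cost of $\mathcal R$. It is attained by a deterministic policy.

### D. Running a Rounded Policy at the Station

Given a policy $\rho$ for $\mathcal R$, the real policy $\pi_\rho$ restarts $\rho$ in every epoch. Admitted sparse trucks follow $\rho$. All other sparse trucks leave on arrival.

Trucks of a dense group $D$ first enter a *pool* for that group. If an arrival finds $q_D$ trucks in the pool, those $q_D$ trucks are released; we call this an *overflow*.

For every multiple $u$ of $\Delta_D$, the pool is emptied at the start of slot $u+1$. If the group is bypassed, its trucks are released. Otherwise they take places in the batch arriving in that slot and follow $\rho$. The remaining places in the batch are filled by fictitious trucks.

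## VI. Performance Analysis

### A. The Cost of Rounding

**Theorem 4.** *The rounded problem approximates the station in both directions.*

**a)** $V\le H\big(g^\star+O(\varepsilon G)\big)$.

**b)** *If $\rho$ is feasible for $\mathcal R$ and has expected cost at most $V'$, then $\pi_\rho$ is feasible and $g(\pi_\rho)\le V'/H+O(\varepsilon G)$.*

*Proof.* **a)** We build a randomized policy for $\mathcal R$ from the virtual station with $k=1/(8\varepsilon)$. A copied slot uses the sparse low arrival, if there is one. Otherwise its arrival is sampled privately, conditioned on not being sparse low. The virtual arrivals therefore have the correct law.

An admitted sparse truck leaves when its virtual copy does. The *partners* of the batch $(D,u)$ are the virtual trucks of group $D$ that arrive at times in $(u,u+\Delta_D]$. Whenever a partner leaves, one truck of the batch leaves, if any remain.

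The batch *fails* if it has fewer than $(1+4\varepsilon)q_D$ partners. In that case its remaining trucks leave at time $u+\Delta_D$. Finally, all low trucks are released at each block end, and all trucks are released at time $H$.

*Deadlines.* The last rule meets every due slot lowered by item 3, and it covers the group $D=2H$. If $D<2H$ and $\Delta_D=1$, then $D=d$, and Lemma 1 suffices. In the remaining case, $\Delta_D\le\varepsilon^3d$ and $d<D+\Delta_D$. Lemma 1 bounds the virtual wait by
$$d/(1+8\varepsilon)\le d-3\Delta_D\le D-2\Delta_D.$$
This meets the due slots in items 1 and 2.

*Capacity.* Call the batch $(D,u)$ *open* at times $u<t<u+\Delta_D$. Each group has at most one open batch, so open batches hold at most $8\varepsilon^2b$ trucks.

Consider a batch that is no longer open and has not failed. If it has $n$ partners, of which $i$ have left, it holds at most
$$(q_D-i)^+\le(n-i)/(1+4\varepsilon)$$
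trucks. So the number held exceeds the virtual number by at most $8\varepsilon^2b$, and does not exceed it when no batch is open. This settles Regime A. In the other regimes, (4) bounds the number held by
$$\frac B{1+4\varepsilon}+8\varepsilon^2B+M\le(1-\varepsilon)B.$$

*Cost.* There are four contributions.

- The releases that mirror the virtual station, together with the waiting cost, have expectation at most $(1+8\varepsilon)Hg^\star+8\varepsilon^2\omega bH$. Here $\omega b\le G$.
- The number of partners of a batch is binomial with mean $(1+8\varepsilon)\nu_D$, while $(1+4\varepsilon)q_D\le(1+7\varepsilon)\nu_D$. By Chebyshev's inequality, the batch fails with probability at most $2/(\varepsilon^2\nu_D)\le2\varepsilon^7$. Failures have expected cost at most $2\varepsilon^7\Gamma H=O(\varepsilon GH)$.
- No batch is open at time $H$. The final release therefore has expected cost at most $\hat c(b)\le16\varepsilon GH$, by Theorem 2a.
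- In Regime C, the low trucks present at a block end arrived in its last $S$ slots. Releasing them has expected cost at most $S(\mu c(1)+\Gamma)=O(\varepsilon^{-15}GS)=O(\varepsilon GW)$ per block.

Adding these proves a).

**b)** *Deadlines.* The due slots of sparse trucks were only lowered. A real truck placed in the batch $(D,u)$ arrived after slot $u-\Delta_D$, so its true due slot is at least $u+D-\Delta_D$. Trucks released directly from a pool wait at most $\Delta_D<D$ slots.

*Capacity and waiting.* In Regime A, the station holds exactly the trucks held by $\rho$. In Regime B, it also holds the pools, which contain at most $8\varepsilon^2b$ trucks. In Regime C, every held truck is of one of four kinds:

- it was held by $\rho$ at the end of the previous frame;
- it is in a pool;
- it belongs to a batch that arrived in the current frame;
- it is a sparse truck admitted in the current block.

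By (3) and (5), the third kind numbers at most $\sum_Dq_D\max\{1,U/\Delta_D\}\le8\varepsilon^2b$. The fourth numbers at most $M\le\varepsilon^2B$ and has mean at most $pU\le\varepsilon^2b$.

Thus, in Regimes B and C, the station never holds more than $(1-\varepsilon+17\varepsilon^2)B\le B$ trucks. The additional waiting cost is at most $17\varepsilon^2G$ per slot on average.

*Additional releases.* Bypassed dense groups cost at most $\varepsilon^7\Gamma$ per slot, apart from overflows. Bypassed sparse groups cost at most $2\varepsilon^{-15}c(1)/S$ per slot. Both amounts are $O(\varepsilon G)$.

Let $X$ count the arrivals of a dense group in $\Delta_D$ slots. The expected number of overflows in those slots is
$$\sum_{i\ge1}\Pr(X>iq_D)\le\sum_{i\ge1}\frac{\nu_D}{(i\varepsilon\nu_D)^2}\le2\varepsilon^7.$$
So overflows cost at most $2\varepsilon^7\Gamma=O(\varepsilon G)$ per slot.

Finally, when $M<\infty$, let $X$ count the sparse low arrivals in a block. Then
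$$\mathbb E(X-M)^+\le\mathbb E[X(X-1)]/M\le(\mu W)^2/M.$$
By (3), (4) and Lemma 2b, the trucks over the admission limit cost $O(\varepsilon^2G)$ per slot. ∎

It remains to solve $\mathcal R$ approximately. We first handle the low trucks within one block, and then the high trucks across the epoch.

### B. Control Within a Block

In any given slot, the due slots of the low trucks lie in a known set of size
$$\Lambda=O(\varepsilon^{-3}\log H).$$
Indeed, each $j$ contributes at most $2\varepsilon^{-3}$ multiples of its $\Delta$, and the block end contributes one more slot. We use the inequality
$$(\ln H)^r\le r!\,H.\tag{6}$$

In Regime A, a state is a multiset of at most $B+1\le Q^3R$ due slots. By (6), there are at most $f(\varepsilon)H$ states per slot, and each has at most $f(\varepsilon)$ actions. Backward induction solves $\mathcal R$ exactly.

In Regimes B and C, put
$$F=Mc(1)+W\Gamma,\qquad K=F/\varepsilon.$$
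Releasing each admitted sparse truck and each low batch of a block separately costs at most $F$. By (3), (4) and Lemma 2a, $F=O(Q^2R)\,c(1)$.

A *block rule* chooses in each slot a number $z$ of *seats*, as a function of the block's arrivals so far, and pays $c(z)$. It fills some of the seats with low trucks, so that all low trucks leave on time. The other seats are *spare*. Spare seats will carry high trucks in Regime C and stay empty in Regime B.

A block rule is *tame* if it satisfies three conditions:

1. it fills as many seats as possible with low trucks, earliest due slot first;
2. every positive $z$ belongs to $\Sigma=\big\{\max\{n:c(n)\le(1+\varepsilon)^ic(1)\}:i=0,1,\dots\big\}$;
3. its total seat cost in the block never exceeds $3K$.

**Lemma 3.** *For every block rule there is a tame rule with the following properties on every arrival sequence. It never holds more low trucks than the original rule. If $Y,Y'$ are the seat costs of the original and tame rules, and $X,X'$ their numbers of spare seats, then*
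$$Y'+c\big((X-X')^+\big)\le(1+3\varepsilon)Y.$$

*Proof.* Rounding a positive number of seats up to $\Sigma$ raises its cost by a factor of at most $1+\varepsilon$. The tame rule simulates the original one and rounds its purchases up in this way. It *switches* in the first slot in which the original cumulative cost exceeds $K$. From that slot on, it instead buys seats for all low trucks present, again rounding up.

Let $P_e$ be the number of held low trucks due by slot $e$, and $a_e$ the number of new arrivals due by $e$. Under the tame rule,
$$P_e\leftarrow(P_e+a_e-z)^+.\tag{7}$$
Under the original rule, the new value is at least the right side of (7), evaluated with that rule's own $P_e$ and $z$. By induction, the tame values of $P_e$ are no larger before the switch. After the switch they are zero. This proves feasibility and the holding claim.

Purchases from the switch on cost at most $(1+\varepsilon)F$. Hence $Y'\le(1+\varepsilon)(K+F)\le3K$.

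Let $Y^+$ and $Z^+$ be the cost and the number of seats of the original rule from the switch on, or zero if there is no switch. A switch implies $F<\varepsilon Y$, so
$$Y'\le(1+\varepsilon)(Y-Y^++\varepsilon Y).$$
Both rules release all low trucks of the block. Therefore $X-X'\le Z^+$, and $c(Z^+)\le Y^+$. Adding the two bounds gives at most $(1+\varepsilon)^2Y$. ∎

**Lemma 4.** *Under tame rules, a block is an MDP with at most $f(\varepsilon)H$ reachable states per slot and $f(\varepsilon)$ actions per state.*

*Proof.* The state consists of the number of admitted sparse trucks, the seat cost so far, and the function $e\mapsto P_e$.

Let $r=\lceil3K/c(1)\rceil=O(Q^2R/\varepsilon)$. A block contains at most $r$ admitted sparse trucks and low batches in total, with sizes from a fixed set of at most $r$ values. It also contains at most $r$ purchases, drawn from $O(\varepsilon^{-1}\log r)$ elements of $\Sigma$. So the first two state components take at most $f(\varepsilon)$ values.

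By (7), each $P_e$ is a sum of at most $r$ arrival sizes minus a sum of at most $r$ purchases. It therefore lies in a fixed set of size $f(\varepsilon)$. The function $e\mapsto P_e$ has at most $r$ jumps, located among $\Lambda$ positions. Now apply (6). ∎

In Regime B, the epoch is a single block. Backward induction over tame rules, with the capacity and waiting cost included, yields a policy of cost at most $(1+3\varepsilon)V$.

### C. Committing in Advance

We now consider Regime C. A frame consists of $m=Q^6$ blocks, whose low arrivals are independent and identically distributed. Every high truck arrives at the start of a frame and is due at the end of a frame.

Suppose a frame is told in advance to carry $x$ high trucks. It uses a tame rule in each block, chosen on the basis of earlier blocks, and puts high trucks in the spare seats. Any that remain leave in the last slot. With $Y_i$ and $X_i$ denoting the seat cost and spare seats of block $i$, define
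$$\Psi(x)=\min\ \mathbb E\Big[\sum_{i=1}^mY_i+c\Big(\big(x-\textstyle\sum_iX_i\big)^+\Big)\Big],$$
where the minimum is over all such frame policies.

An epoch has at most $2H$ high trucks. Add the number still to be carried to the state in Lemma 4. Backward induction then computes $\Psi(x)$ and a minimizing policy for all $x\le2H$, using $f(\varepsilon)H^{O(1)}$ arithmetic operations.

An optimal policy for $\mathcal R$ may adapt $x$ to the arrivals within the frame. The next lemma shows that this gains almost nothing.

**Lemma 5.** *Fix a deterministic policy for $\mathcal R$ and a frame. Let $X$ be the number of high trucks released in the frame, and $Y$ the frame's total release cost. Then*
$$\mathbb E\,\Psi(X)\le(1+3\varepsilon)\,\mathbb EY+O(\varepsilon GU).$$

*Proof.* Given the history before block $i$, the policy acts in that block as a block rule, with the released high trucks as its spare seats. Let $(Y_i,X_i)$ be the outcome. Let $\sigma_i$ be the tame rule given by Lemma 3, and $(Y_i',X_i')$ its outcome on the same arrivals.

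Draw an independent copy of the frame's arrivals. Let $(\tilde Y_i,\tilde X_i)$ be the outcome of $\sigma_i$ on block $i$ of the copy.

Condition on the entire original arrival sequence. Then $X$ and $\sigma_1,\dots,\sigma_m$ are fixed, and running these rules on the copy is one of the policies in the definition of $\Psi(X)$. Hence
$$\mathbb E\,\Psi(X)\le\mathbb E\Big[\sum_i\tilde Y_i+c\Big(\big(X-\textstyle\sum_i\tilde X_i\big)^+\Big)\Big].\tag{8}$$

Given the past of both sequences before block $i$, the pairs $(Y_i',X_i')$ and $(\tilde Y_i,\tilde X_i)$ have the same law. Thus $\mathbb E\tilde Y_i=\mathbb EY_i'$, and the terms of $J=\sum_i(X_i'-\tilde X_i)$ are martingale differences.

Let $\ell=\max\{n:c(n)\le3K\}$. By subadditivity, a tame rule buys at most $\ell$ seats in a block. Each term of $J$ is therefore at most $\ell$ in absolute value, and $\mathbb E|J|\le\ell\sqrt m$. By (1),
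$$\mathbb E\,c(|J|)\le3K(1+\sqrt m).$$

Since $X-\sum_i\tilde X_i\le\sum_i(X_i-X_i')^++|J|$, subadditivity and Lemma 3 bound (8) by
$$(1+3\varepsilon)\mathbb EY+3K(1+\sqrt m).$$
In Regime C, $F=O(Q^2GW)$ and $\sqrt m=Q^3$. The last term is therefore $O(Q^5GW/\varepsilon)=O(\varepsilon GU)$. ∎

### D. The Best Plan

Number the frames $1,\dots,h$, where $h=H/U$. Number the high trucks $1,\dots,n$. Truck $a$ may leave in frames $r_a,\dots,e_a$, and we order the trucks so that $e_1\le\dots\le e_n$. These data are deterministic.

Let $A_i=|\{a:r_a\le i\}|$, and put
$$\phi_i(x,y)=\begin{cases}\Psi(x)+\omega U(A_i-y),&0\le A_i-y\le B',\\ \infty,&\text{otherwise.}\end{cases}$$
A *plan* assigns each high truck to a frame in its window. If frame $i$ receives $x_i$ trucks, the plan costs $\sum_i\phi_i(x_i,x_1+\dots+x_i)$.

Only high trucks are held at frame ends. A plan of finite cost therefore gives a feasible policy for $\mathcal R$ with at most that expected cost. Conversely, every realization of an optimal policy for $\mathcal R$ defines a plan. Averaging over realizations and applying Lemma 5, the best plan costs at most
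$$(1+3\varepsilon)V+O(\varepsilon GH).\tag{9}$$

**Lemma 6.** *Given $\Psi$, a best plan can be found with $H^{O(1)}$ arithmetic operations.*

*Proof.* For $0\le u<v\le h+1$, let $I(a,u,v)=\{a'\le a:u<r_{a'}\le v\}$. Consider assignments of these trucks to frames in $(u,v]$ that respect their windows and put exactly $z$ trucks in frame $v$. Let $\Phi(a,u,v,y,z)$ be the minimum of
$$\sum_{u<i<v}\phi_i(x_i,\ y+x_{u+1}+\dots+x_i)$$
over such assignments. The best plan has cost $\Phi(n,0,h+1,0,0)$.

For $a=0$, the value is $\sum_{u<i<v}\phi_i(0,y)$ if $z=0$, and $\infty$ otherwise. If $r_a\notin(u,v]$, the value is $\Phi(a-1,u,v,y,z)$. In the remaining case, it is the minimum of the following candidates.

- If $v\le e_a$ and $z\ge1$, truck $a$ may go in frame $v$. This gives $\Phi(a-1,u,v,y,z-1)$.
- For $r_a\le i\le\min\{e_a,v-1\}$ and $0\le z'<a$, truck $a$ may go in frame $i$ with $z'$ others. Putting $y'=y+|I(a,u,i)|$, this gives
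$$\Phi(a-1,u,i,y,z')+\phi_i(z'+1,y')+\Phi(a-1,i,v,y',z).$$

Each finite candidate is the cost of a valid assignment. For the converse, choose an optimal assignment in which truck $a$ is as late as possible. If it is in frame $v$, the first candidate applies.

Suppose it is in a frame $i<v$. If some truck $a'<a$ with $r_{a'}\le i$ were in a later frame $i'$, then $i'\le e_{a'}\le e_a$. Exchanging the two trucks would preserve all loads and move $a$ later, a contradiction. So the assignment splits at $i$ as in the second candidate.

In every entry reached by the recursion, all arguments are $O(H)$. The table therefore has polynomial size. ∎

### E. Proof of Theorem 3

In each regime, we have computed a deterministic policy $\rho$ for $\mathcal R$ and an upper bound $V'$ on its expected cost. By Section VI-B and (9),
$$V'\le(1+3\varepsilon)V+O(\varepsilon GH).$$
By Theorem 4, the policy $\pi_\rho$ is feasible, and there are absolute constants $\kappa,\kappa'$ such that the computable number $\bar g=V'/H+\kappa\varepsilon G$ satisfies
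$$g^\star\le g(\pi_\rho)\le\bar g\le g^\star+\kappa'\varepsilon G.\tag{10}$$

It remains to choose $G$. We may assume $\kappa'\varepsilon\le1/4$. Start with $G=pc(1)$, which lies in $[g^\star,Lg^\star]$ by (2). Run the construction, replace $G$ by $\min\{G,\bar g\}$, and repeat.

By (10), each new value lies between $g^\star$ and $g^\star+G/4$. After $\lceil\log_2L\rceil$ rounds, $G\le3g^\star$. One more run gives
$$g(\pi_\rho)\le(1+3\kappa'\varepsilon)g^\star.$$

Each round needs $c(n)$ only for $n\le f(\varepsilon)L+2H$, and these values follow from the recursion $c(n)=\min_\ell\{\mathcal C_{\rm pt}(\ell)+c(n-\ell)\}$. The dynamic programs use $f(\varepsilon)H^{O(1)}$ operations, where $H<2T/\varepsilon$. Expectations are nested to depth at most $H$, so all numbers have bit length at most $f(\varepsilon)$ times a polynomial in the input size. Running $\pi_\rho$ requires only the stored tables and a record of the pools, batches and waiting trucks. Rescaling $\varepsilon$ completes the proof. ∎

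## VII. Conclusion

For one station with Bernoulli arrivals, the optimal online dispatching cost can be approached within any fixed factor $1+\varepsilon$ in polynomial time. This holds with any deadline distribution, any capacity, partial releases and any positive, nondecreasing platoon cost. Time dilation pays for rounding the deadlines, and a plan fixed in advance coordinates the long time scales.

The function $f(\varepsilon)$ is far too large for direct use, so Theorem 3 is a statement about complexity. Theorem 1b is the more practical reduction. We do not know whether the dependence on $1/\varepsilon$ can be made polynomial. Our proofs use stationary independent arrivals and a waiting cost shared by all trucks; time-varying traffic and class-dependent waiting costs are not covered.
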